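\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\J}{\mathcal J}
\newcommand{\Cost}{\mathcal C}
\newcommand{\bG}{\mathbf G}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Trading with Concave Impact and Power-Law Decay Takes Quasi-Polynomial Time\\ under the Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

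\begin{document}
\maketitle

\begin{abstract}
We study the worst-case complexity of the optimal trading problem of Abi Jaber, Bondi, De Carvalho, Neuman and Tuschmann, for a square-integrable power-law propagator and a concave power impact function such as the square root. The signal lives on a finite scenario tree. An integer $N$ bounds the numbers of scenarios and dates, the signal and the terminal inventory penalty, and all other parameters are fixed. Under the Exponential Time Hypothesis, finding the value or an optimal strategy up to an additive error of one takes time $\exp(\Omega(\log^3N))$. Dynamic programming on a sum of exponentials achieves $\exp(O(\log^3N))$, so the bound is tight. For sums of $p$ exponentials the corresponding complexity is $N^{\Theta(p)}$. The hard instances have a large terminal penalty and a rapidly varying signal.
\end{abstract}

\begin{description}
\item[Mathematics Subject Classification:] 93E20, 91G80, 68Q17
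\item[JEL Classification:] C61, C63, G11
\item[Keywords:] Optimal trading, concave price impact, power-law decay, multi-factor approximation, computational complexity
\end{description}

\section{Introduction}

The price impact of a large order is concave in its size, roughly a square root, and it fades like a power of the elapsed time \cite{BBDG}. Nonlinear propagator models combine these two facts. A trading rate $u$ creates a distortion
\[
Z^u_t=\int_0^tG(t-s)u_s\dd s,
\]
and the price moves by $h(Z^u_t)$, where $h$ is odd and concave on $\R_+$. An agent who observes a predictive signal then weighs the expected gains against the cost of this impact.

Each feature is tractable by itself. For linear $h$, Abi Jaber and Neuman \cite{AN} give the optimal strategy explicitly for general kernels. For exponential $G$, concave impact is treated by Alfonsi, Fruth and Schied \cite{AFS} and, with signals, by Hey et al.\ \cite{HMMW}.

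Abi Jaber, Bondi, De Carvalho, Neuman and Tuschmann \cite{ABDNT} study both features together. Their first-order condition is a nonlinear stochastic Fredholm equation. It characterizes the optimum under a monotonicity condition, which they verify for an exponential kernel. For power-law decay they prove that an optimum exists on countable probability spaces. They also give an iterative scheme, which converges geometrically when the slippage cost is large relative to the signal. De Carvalho, Ouazzani Chahdi and Szymanski \cite{DOS} carry the method over to a model with market resistance. Lee \cite{Lee} shows that a monotone $h$ applied after power-law decay admits no price manipulation.

It is natural to ask whether a better scheme could remove the restriction on slippage. Curato, Gatheral and Lillo \cite{CGL} found many local optima numerically in a different model, where the nonlinearity acts on the rate, but we know of no complexity lower bound for the model of \cite{ABDNT}. In this work we prove such a bound together with a matching algorithm. We use the kernel $G(t)=\xi t^{\nu-1}$, $\frac12<\nu<1$, and the impact function of \cite{ABDNT} or a pure concave power. The signal is given on a finite scenario tree, and $N$ bounds the size of the tree, the signal and the terminal inventory penalty.

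\textbf{A tight lower bound.}
We encode the 3-colourability of a graph with $n$ vertices in a trading problem with $\log N=O(n^{1/3})$ (Theorem \ref{T:reduction}). Under the Exponential Time Hypothesis (ETH), every algorithm that finds the value or an optimal strategy up to an additive error of one therefore needs time $\exp(\Omega(\log^3N))$ in the worst case. This holds for every fixed slippage cost, however large. We also give an algorithm with running time $\exp(O(\log^3N))$ (Theorem \ref{T:main}). The exponent $3$ has a simple meaning: at polynomial accuracy, a power law remembers about $\log^2N$ numbers of $\log N$ bits each, and all these bits can matter for the optimal decision.

\textbf{Multi-factor approximations and the iterative scheme.}
The algorithm replaces the kernel by a sum of $p$ exponentials and runs dynamic programming in time $N^{O(p)}$. Methods that work directly with the Fredholm equation do not build this state space. Nevertheless, under ETH no method that is guaranteed to find the optimum can avoid an exponent linear in $p$ (Theorem \ref{T:factors}). Making the residual of the equation small is much easier: for the impact function of \cite{ABDNT}, a damped version of their scheme does so in polynomially many iterations (Proposition \ref{P:damped}).

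\textbf{Method.}
The proof has three ingredients. First, a suitable signal turns concave impact into an essentially arbitrary running cost on the distortion (Proposition \ref{P:potential}). Second, round trips can write $k$ numbers into the memory of the kernel and read them back, at amplitude only $e^{O(\sqrt k)}$ (Lemma \ref{L:memory}). Third, the need to liquidate forces a whole sequence of later trades to follow one earlier binary decision. The finite-dimensional problem that we embed is a form of norm maximization over a zonotope. Its hardness in the dimension was shown recently in \cite{Das,DJ}; see also \cite{FGHS} and the references there. Lemma \ref{L:graph} is a variant of those results with the numerical bounds that we need.

\paragraph{Organization of the paper.}
Section \ref{S:main} describes the model and states the results. Sections \ref{S:potential} and \ref{S:reduction} construct the hard instances. Section \ref{S:upper} gives the algorithm and derives the complexity bounds, and Section \ref{S:damped} treats the damped scheme.

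\section{Problem formulation and main theoretical results}\label{S:main}

We take the horizon $T=1$ and fix rational parameters
\[
\gamma,\xi,x_0>0,\qquad \phi,X_0\ge0,\qquad \nu\in(\tfrac12,1),\qquad c\in(0,1).
\]
Constants $C$, and those implicit in $O(\cdot)$, depend only on these parameters. The propagator is $G(t)=\xi t^{\nu-1}$, and $\bG u=G*u$. With $\kappa=c^{-c}x_0^{1-c}$, the impact function $h$ is either of
\[
h_c(x)=\kappa\sign(x)|x|^c,\qquad
h_{x_0,c}(x)=\begin{cases}x,&|x|\le x_0,\\ \kappa\sign(x)\big(|x|-(1-c)x_0\big)^c,&|x|>x_0.\end{cases}
\]
The second is the function of \cite[Section 3.2]{ABDNT}. Both are $c$-H\"older on $\R$, and their difference is bounded.

A strategy is an element of the space $\mathcal L^2$ of square-integrable progressively measurable processes. We write $(\one u)_t=\int_0^tu_s\dd s$ and $X^u=X_0+\one u$. Given a signal $\alpha$ and a terminal penalty $\varrho\ge0$, the agent maximizes
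\begin{equation}\label{eq:J}
\J(u)=\E\Big[\int_0^1\Big(\alpha_t-\frac\gamma2u_t-h\big((\bG u)_t\big)\Big)u_t\dd t-\frac\phi2\int_0^1(X^u_t)^2\dd t-\frac\varrho2(X^u_1)^2\Big].
\end{equation}
This is \cite[(2.10)]{ABDNT} with $g=0$, for the unaffected price $S_t=-\alpha_t$, $t<1$, and $S_1=0$. The value is $V=\sup\J$, and $u$ is \emph{$\eps$-optimal} if $\J(u)\ge V-\eps$.

Throughout, $\|\cdot\|$ is the $L^2$ norm in time, taken scenario by scenario. We collect the quadratic costs in the form
\[
B(v,w)=\gamma\int_0^1vw\dd t+\phi\int_0^1(\one v)(\one w)\dd t+\varrho(\one v)_1(\one w)_1 .
\]
Then $\E B(v,w)=\E\int_0^1(\mathbf Bv)w\dd t$, where $(\mathbf Bv)_t=\gamma v_t+\E_t[\phi\int_t^1(\one v)_s\dd s+\varrho(\one v)_1]$. With $\tilde\alpha_t=\alpha_t-X_0(\phi(1-t)+\varrho)$ we have
\begin{equation}\label{eq:J2}
\J(u)-\J(0)=\E\Big[\int_0^1\big(\tilde\alpha-h(\bG u)\big)u\dd t-\tfrac12B(u,u)\Big].
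\end{equation}

\begin{definition}
An \emph{instance of size} $N\ge2$ consists of:
\begin{itemize}
\item at most $N$ equally likely scenarios;
\item a uniform grid on $[0,1]$ with at most $N$ cells;
\item a filtration and an adapted integer-valued signal with $|\alpha|\le N$, both constant on each cell;
\item an integer penalty $0\le\varrho\le N$.
\end{itemize}
A \emph{$p$-factor instance of size} $N\ge p$ specifies in addition a kernel $\sum_{i=1}^p\xi_ie^{-x_it}$, which replaces $G$. The $\xi_i$ and $x_i$ are positive rationals with numerators and denominators at most $N$.
\end{definition}

Only the data are discrete. Strategies still range over all of $\mathcal L^2$.

\subsection{Main results on the complexity of the problem}

Algorithms are deterministic, and an algorithm that outputs a strategy lists its rational values on a uniform grid. ETH \cite{IP} states that for some $s>0$, 3-SAT with $n$ variables cannot be decided in time $O(2^{sn})$. By \cite{IPZ}, it implies the same for the 3-colourability of graphs with $n$ vertices, with a possibly smaller $s>0$.

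\begin{theorem}\label{T:main}
\begin{enumerate}
\item[(i)] For instances of size $N$, one can compute $V$ to within $1/N$, and a $1/N$-optimal strategy, in time $\exp(O(\log^3N))$.
\item[(ii)] Assume ETH. There is $\eps_0>0$ such that no algorithm with running time $O(\exp(\eps_0\log^3N))$ computes $V$ to within $1$ for all instances. The same holds for computing a $1$-optimal strategy.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T:factors}
\begin{enumerate}
\item[(i)] For $p$-factor instances of size $N$, one can compute $V$ to within $1/N$, and a $1/N$-optimal strategy, in time $N^{O(p)}$.
\item[(ii)] Assume ETH. There is $\eps_0>0$ such that, for every constant $C_0$, no algorithm with running time $O(N^{C_0+\eps_0p})$ computes $V$ to within $1$ for all $p$ and all $p$-factor instances. The same holds for computing a $1$-optimal strategy.
\end{enumerate}
\end{theorem}

Both theorems are proved in Section \ref{S:upper}. The lower bounds come from the following unconditional result, which is proved in Section \ref{S:reduction}.

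\begin{theorem}\label{T:reduction}
Given a graph with $n$ vertices, one can compute in time $\exp(O(n^{1/3}))$ an instance of size $\exp(O(n^{1/3}))$ and an integer $V_*$ such that
\[
V\ge V_*+10\ \text{ if the graph is 3-colourable},\qquad V\le V_*-10\ \text{ otherwise}.
\]
In this instance, new information arrives at only two dates.
\end{theorem}

\begin{remark}[Scope]
These are worst-case statements. The hard instances use a large penalty $\varrho$ and a rapidly varying random signal. Since $|V|\le N^{O(1)}$, Theorem \ref{T:main}(ii) excludes, under ETH, any method that reaches relative error $\eps$ in time polynomial in $N$ and $1/\eps$. We claim no lower bound for fixed relative error, for bounded $\varrho$, or for a particular signal such as an Ornstein--Uhlenbeck process.
\end{remark}

\subsection{Signals that generate a prescribed running cost}

Our main tool replaces the impact cost by a running cost of our choice.

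\begin{definition}
A \emph{potential problem of size} $K\ge2$ has scenarios, a grid, a filtration and a penalty as in an instance of size $K$. In place of the signal it has a random function $f(t,x)$, adapted for each $x\in\R$, such that $f\ge-K$, $f(t,0)\le K$, and
\[
|f(t,x)-f(t',x')|\le K(1+|x|+|x'|)(|t-t'|+|x-x'|)
\]
whenever $t$ and $t'$ lie in the same cell. The cost to be minimized over $v\in\mathcal L^2$ is
\[
\Cost(v)=\E\Big[\tfrac12B(v,v)+\int_0^1f\big(t,(\bG v)_t\big)\dd t\Big].
\]
\end{definition}

\begin{proposition}\label{P:potential}
For every potential problem of size $K$ there are an instance of size $K^{O(1)}$ with the same scenarios, filtration and penalty, a positive integer $R\le K^{O(1)}$, and a number $V_0$ such that
\[
\big|V-V_0+R^2\inf\Cost\big|\le R^2/K .
\]
Suppose that $f(t,x)$ can be evaluated to accuracy $\eps$ in time polynomial in $K$, $|x|$ and $1/\eps$. Then the instance, $R$, and an integer within $1$ of $V_0$ can be computed in time $K^{O(1)}$.
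\end{proposition}

\textbf{Financial interpretation.}
The signal induces the agent to sell a block very quickly and then to buy it back while holding the distortion at a chosen level $y$. The sale takes place where $h$ is nearly flat, so its cost hardly depends on the distortion $z$ left by the other trades. The repurchase costs $h(y+z)$ per share. One such round trip thus adds a multiple of $h(y+z)$ to the cost, and sums of such terms approximate any $f$.

\subsection{A damped iterative scheme}

Let $h=h_{x_0,c}$. By \cite[Lemma 4.2]{ABDNT}, the gradient of $\J$ in $\mathcal L^2$ is
\[
\nabla\J(u)=\tilde\alpha-\mathbf Bu-h(\bG u)-\bG^*\big(h'(\bG u)u\big).
\]
The Fredholm equation of \cite{ABDNT} is $\nabla\J(u)=0$, and the error metric used there is $E(u)=\E\|\nabla\J(u)\|^2$. Put $\mathbf M=\mathbf B+\bG+\bG^*$. The scheme of \cite{ABDNT} is the case $\vartheta=1$ of
\begin{equation}\label{eq:scheme}
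u^{[0]}=0,\qquad u^{[n+1]}=u^{[n]}+\vartheta\,\mathbf M^{-1}\nabla\J(u^{[n]}).
\end{equation}

\begin{proposition}\label{P:damped}
Let $h=h_{x_0,c}$. There are constants $C,C'$ such that, for every instance of size $N$, the iterates \eqref{eq:scheme} with $\vartheta=N^{-C}$ satisfy $\sum_{n\ge0}E(u^{[n]})\le N^{C'}$.
\end{proposition}

Hence the error metric drops to $\eps$ within $N^{C'}/\eps$ iterations, for any $\gamma>0$. The proof is the standard argument for gradient methods and is given in Section \ref{S:damped}.

\section{Proof of Proposition \ref{P:potential}}\label{S:potential}

We first recall some facts about the kernel. Put $H=\nu-\frac12$. By the Cauchy--Schwarz inequality, $z=\bG v$ satisfies
\begin{equation}\label{eq:holder}
z_0=0,\qquad |z_t-z_s|\le C\|v\|\,|t-s|^H .
\end{equation}
The function $L(t)=\frac{\sin\pi\nu}{\pi\xi}t^{-\nu}$ satisfies $L*G=1$, so that $\one v=L*z$. If $\zeta$ is Lipschitz and $\zeta_0=0$, then the rate
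\[
D\zeta:=L*\zeta'
\]
produces the distortion $\zeta$. It is $(1-\nu)$-H\"older with constant $C\|\zeta'\|_\infty$, and it is adapted if $\zeta$ is.

In this section and the next, a quantity is \emph{polynomial} if it is bounded by $K^{O(1)}$. Auxiliary parameters are chosen one after another, each as a fixed power of $K$.

The real numbers in our constructions are given by explicit integrals and, in Lemma \ref{L:memory}, by the inverse square root of a matrix with polynomial norm and polynomial inverse norm. They enter the output through maps with polynomial H\"older constants, so they are needed only to accuracy $K^{-O(1)}$. Riemann sums and standard linear algebra give this accuracy in polynomial time. We therefore describe the constructions with exact values.

\subsection{Reduction to a uniform estimate}

We have $\Cost(0)\le K$ and
\begin{equation}\label{eq:coercive}
\tfrac\gamma2\,\E\|v\|^2\le\Cost(v)+K .
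\end{equation}
There are at most $K$ scenarios, so $\Cost(v)\le K$ implies $|\bG v|\le CK$ everywhere. The same holds after multiplying $f$ by a cutoff in $x$, with values in $[0,1]$, that equals $1$ on $[-CK,CK]$. The cutoff therefore does not change $\inf\Cost$. From now on we assume that $f(t,\cdot)$ is supported in $[-A,A]$ and that $f$ is $A$-Lipschitz on each cell, with $A\ge1$ polynomial.

Let $\eps$ be a fixed negative power of $K$. We shall construct the instance, $R$, $V_0$ and a strategy $\bar u$ such that
\begin{equation}\label{eq:goal}
\Big|\frac{V_0-\J(R\bar u+Rv)}{R^2}-\Cost(v)\Big|\le C\eps\big(1+\E\|v\|^2\big),\qquad v\in\mathcal L^2 .
\end{equation}
By \eqref{eq:coercive} the right side is at most $C\eps(\Cost(v)+2K)$. The infima of the two functionals on the left then differ by at most $3C\eps K$, and the proposition follows by taking $\eps$ small.

\subsection{The potential as a sum of translates of \texorpdfstring{$h_c$}{h}}

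\begin{lemma}\label{L:ridge}
There are polynomially many dates $s_l$, deterministic levels $y_l$ and random weights $\mu_l$ such that, for all $v$ and $z=\bG v$,
\[
\Big|\int_0^1f(t,z_t)\dd t-\sum_l\mu_lh_c(y_l+z_{s_l})\Big|\le2\eps(1+\|v\|).
\]
The $y_l$ and $\mu_l$ are polynomial, and $\mu_l$ is known at the start of the cell containing $s_l$. The dates are at distance at least $K^{-O(1)}$ from each other and from the grid.
\end{lemma}

\begin{proof}
Fix $t$ and a scenario, and put $F=f(t,\cdot)$. The function $h_c'(x)=\kappa c|x|^{c-1}$ is a multiple of the Riesz kernel of order $c$, which inverts the fractional Laplacian of order $c$. Hence, with a constant $C_c$ that does not depend on $F$,
\[
F=h_c'*\lambda,\qquad \lambda(y)=C_c\int_\R\frac{F(y)-F(y+x)}{|x|^{1+c}}\dd x .
\]
For smooth $F$ this follows by Fourier transform, and it extends to our $F$ by mollification. The support and the Lipschitz bound of $F$ give $|\lambda(y)|\le CA^4(1+|y|)^{-1-c}$. The numerators at $y$ and $y'$ differ by at most $2A\min(|x|,|y-y'|)$, so also $|\lambda(y)-\lambda(y')|\le CA|y-y'|^{1-c}$.

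Sampling $\lambda$ on a deterministic grid with polynomially many points therefore gives a compactly supported step function that approximates $\lambda$ in $L^1$ and in $L^\infty$ to within $\eps/C$. Now $h_c'\in L^1+L^\infty$, and the convolution of $h_c'$ with the indicator of $[a,b]$ is $h_c(\cdot-a)-h_c(\cdot-b)$. Thus
\[
\sup_x\Big|f(t,x)-\sum_{i=1}^I\mu_i(t)h_c(y_i+x)\Big|\le\eps,
\]
where $I$, $y_i$ and $\mu_i(t)$ are polynomial, the $y_i$ are deterministic and the $\mu_i$ are adapted.

Refine the time grid to mesh $\Delta$. On each small cell $[s,s+\Delta)$, replace $f(t,z_t)$ by $f(s,z_s)$ and use the last display. Then, in the $i$-th term, replace $z_s$ by $z_{s+i\Delta/(I+1)}$. By \eqref{eq:holder}, the two replacements cost at most $K^{O(1)}\Delta^{cH}(1+\|v\|)$ in total. It remains to take $\Delta$ small and to relabel the terms, whose weights are $\Delta\mu_i(s)$.
\end{proof}

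\subsection{Each translate comes from a fast round trip}

Let $\tau$ be a multiple of the tent $r\mapsto\min(r,1-r)^+$. Put $q=D\tau$ on $[0,\infty)$ and $q=0$ on $(-\infty,0)$. The function $q$ is bounded. For $r>1$ it equals $\int_0^1L'(r-r')\tau(r')\dd r'$, which has constant sign and is $O(r^{-1-\nu})$. We choose the multiple so that
\[
\int_1^\infty q(r)\dd r=1 .
\]
Let $\chi$ be the trapezoid that equals $1$ on $[0,1]$ and vanishes outside $(-1,2)$. For $R\ge1$ and small $\eta>0$ define
\[
\bar z_t=\sum_l\Big[R^{1-c}\mu_l\,\eta^{\nu-1}\tau\Big(\frac{t-s_l}\eta\Big)+y_l\,\chi\Big(\frac{t-s_l}{\sqrt\eta}\Big)\Big],\qquad \bar u=D\bar z .
\]
We take $\eta$ so small that the summands have disjoint supports, each inside one cell. Then $\bar u$ is adapted. By scaling,
\begin{equation}\label{eq:ubar}
\bar u_t=R^{1-c}\sum_l\frac{\mu_l}\eta\,q\Big(\frac{t-s_l}\eta\Big)+\bar u^\chi_t,\qquad
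\|\bar u^\chi\|_{L^1}\le C\eta^{(1-\nu)/2}\sum_l|y_l| .
\end{equation}
In particular $\|\bar u\|_{L^1}\le R^{1-c}K^{O(1)}$.

\begin{lemma}\label{L:pulse}
For $z=\bG v$ put $\Theta=h_c(\bar z+z)-h_c(\bar z)$. There is $\eta=K^{-O(1)}$ such that, for all $R\ge1$ and all $v$,
\[
\Big|R^{c-1}\int_0^1\Theta\,\bar u\dd t-\sum_l\mu_l\big(h_c(y_l+z_{s_l})-h_c(y_l)\big)\Big|\le\eps(1+\|v\|).
\]
\end{lemma}

\begin{proof}
We have $|\Theta|\le C|z|^c$. We also have $|\Theta|\le C|z|\,|\bar z|^{c-1}$: use the mean value theorem if $|z|\le|\bar z|/2$, and the first bound otherwise.

By the first bound, $\bar u^\chi$ contributes at most $C\|v\|^c\|\bar u^\chi\|_{L^1}$. The $l$-th term of \eqref{eq:ubar} contributes $\mu_l\int\Theta_{s_l+\eta r}\,q(r)\dd r$. Assume $\mu_l\ne0$ and split this integral into three ranges.

For $0\le r\le1$ we have $\bar z=y_l+a\tau(r)$ with $a=R^{1-c}\mu_l\eta^{\nu-1}$. Since $\tau$ has two affine pieces, $\int_0^1|y_l+a\tau(r)|^{c-1}\dd r\le C|a|^{c-1}$. By the second bound, this range contributes at most $C|\mu_l|^c\eta^{(1-\nu)(1-c)}\|v\|$.

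For $1\le r\le\eta^{-1/2}$ we have $\bar z=y_l$. By \eqref{eq:holder},
\[
\Theta_{s_l+\eta r}=h_c(y_l+z_{s_l})-h_c(y_l)+O(\eta^{cH/2}\|v\|^c),
\]
and the integral of $q$ over this range is $1+O(\eta^{\nu/2})$.

The range $r>\eta^{-1/2}$ contributes at most $C|\mu_l|\eta^{\nu/2}\|v\|^c$. Every error carries a positive power of $\eta$, so summing over $l$ proves the lemma.
\end{proof}

\subsection{Putting the pieces together}

Let $\J^*$ be the right side of \eqref{eq:J2} with $h_c$ in place of $h$ and with
\[
\tilde\alpha^*=R\,\mathbf B\bar u+R^ch_c(\bar z)
\]
in place of $\tilde\alpha$. Since $h_c$ is homogeneous,
\[
R^{-2}\J^*(R\bar u+Rv)=\E\Big[\tfrac12B(\bar u,\bar u)-\tfrac12B(v,v)-R^{c-1}\int_0^1\Theta\,\bar u\dd t-R^{c-1}\int_0^1\Theta\,v\dd t\Big].
\]
The last term is at most $CR^{c-1}\|v\|^{1+c}$ in absolute value. Lemmas \ref{L:ridge} and \ref{L:pulse} describe the one before it.

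On each cell, $\tilde\alpha^*$ is bounded and H\"older continuous with constants polynomial in $K$ and $R$. Sampling on a polynomially finer grid and rounding gives an adapted integer-valued step signal $\alpha$ with $|\tilde\alpha-\tilde\alpha^*|\le2$. This defines the instance. As $h-h_c$ is bounded, $u=R\bar u+Rv$ satisfies
\[
R^{-2}|\J(u)-\J(0)-\J^*(u)|\le CR^{-2}\,\E\|u\|_{L^1}\le R^{-c}K^{O(1)}+CR^{-1}\E\|v\| .
\]
The exponent in $K^{O(1)}$ does not depend on $R$. Taking for $R$ a large power of $K$, we obtain \eqref{eq:goal} with
\[
V_0=\J(0)+R^2\,\E\Big[\tfrac12B(\bar u,\bar u)+\sum_l\mu_lh_c(y_l)\Big].
\]
This proves Proposition \ref{P:potential}. \qed

\begin{remark}
Take one scenario, $\varrho=0$, $f(t,x)=-K\min(|x|,1)$ and $v\equiv1$. For large $K$ we have $\Cost(\pm v)\le-1$ and $\Cost(0)=0$, so \eqref{eq:goal} shows that $\J$ is not concave. By \cite[Lemma 4.3]{ABDNT}, the monotonicity condition of \cite[Theorem 2.6]{ABDNT} therefore fails for the power-law kernel with $h_{x_0,c}$, for every $c\in(0,1)$.
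\end{remark}

\section{Proof of Theorem \ref{T:reduction}}\label{S:reduction}

We encode the graph in a function on $\R^k$, where $k$ is about $n^{2/3}$. We then build a potential problem in which the agent has to maximize this function.

\subsection{From graphs to sums of absolute values}

\begin{lemma}\label{L:graph}
Given a graph with $n\ge2$ vertices, let $k=\lceil n^{1/3}\rceil^2$. In time $e^{O(\sqrt k)}$ one can compute an integer $K$ with $\max(100,e^{\sqrt k})\le K\le e^{O(\sqrt k)}$, a rational $\Psi_0$, and a function
\[
\Psi(m)=\frac1\ell\sum_{j=1}^\ell|a_j\cdot m-b_j|-\frac12|m|^2,\qquad m\in\R^k,
\]
with rational coefficients, such that $\ell,|a_j|,|b_j|\le K$, $a_1=0$, $b_1=0$, and the following holds.
\begin{enumerate}
\item[(i)] If the graph is 3-colourable, then $\Psi(m^*)=\Psi_0$ for some $m^*$ with $|m^*|\le K$.
\item[(ii)] Otherwise $\sup\Psi\le\Psi_0-1/K$.
\end{enumerate}
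\end{lemma}

\begin{proof}
After adding isolated vertices, split the vertices into $k$ blocks of size $\sqrt k$. Put $Q=3^{\sqrt k}$, and label the colourings of a block by the integers of absolute value at most $(Q-1)/2$. Let $S_0$ be the set of labels.

For $i\ne i'$, let $S_{ii'}$ consist of $\pm Q^2$ and of all numbers $a+Qa'$ such that the labels $a,a'$ properly colour the union of the blocks $i$ and $i'$. The number $a+Qa'$ determines the two labels, and it is never $\pm Q^2$. Put $S_1=\mathbb Z\cap[-Q^2,Q^2]$ and
\[
P(m)=\sum_i\dist(m_i,S_0)^2+\sum_{i\ne i'}\Big(\dist(m_i+Qm_{i'},S_{ii'})^2+\dist(m_i-Qm_{i'},S_1)^2\Big).
\]

The labels of a proper colouring give a zero $m^*$ of $P$. Conversely, suppose that $P(m)<(2Q)^{-2}$. Then each $m_i$ is within $1/(2Q)$ of a label $\bar m_i$. The integer $\bar m_i+Q\bar m_{i'}$ is within $(Q+2)/(2Q)<1$ of $S_{ii'}$, and so belongs to it. Hence the labels $\bar m_i$ form a proper colouring.

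Each of our sets has the form $S=\{s_0<\dots<s_r\}$ with $s_0=-s_r$. For such a set,
\[
x^2-\dist(x,S)^2=\max_{s\in S}(2sx-s^2)=\sum_{i=1}^r(s_i-s_{i-1})\Big|x-\frac{s_i+s_{i-1}}2\Big|-s_r^2 .
\]
Indeed, the last two expressions have the same kinks and agree for large $x$. The squares of the linear forms in $P$ add up to $W|m|^2$, where $W=1+2(k-1)(1+Q^2)$. Therefore $-P(m)/(2W)$ is a sum of absolute values of affine functions, minus $\frac12|m|^2$, minus an explicit constant $\Psi_0$. Adding a zero term and rescaling the affine functions gives $\Psi=\Psi_0-P/(2W)$ in the required form. A sufficiently large fixed power of $Q$ serves as $K$.
\end{proof}

\subsection{The kernel stores \texorpdfstring{$k$}{k} numbers}

Call a Lipschitz function $\zeta$ with $\zeta_0=0$ a \emph{round trip} if the corresponding change of inventory $Y=L*\zeta=\one D\zeta$ vanishes at time $1$. In that case $B(D\zeta,\cdot)$ does not depend on $\varrho$.

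Suppose also that $Y'$ is absolutely continuous. Integrating by parts and using $\one w=L*\bG w$, we find that for every $w\in L^2(0,1)$,
\begin{equation}\label{eq:F}
\begin{aligned}
B(D\zeta,w)&=\int_0^1F[\zeta](s)\,(\bG w)_s\dd s,\\
F[\zeta](s)&=\gamma Y'(1)L(1-s)+\int_s^1L(r-s)(\phi Y-\gamma Y'')(r)\dd r .
\end{aligned}
\end{equation}
Moreover $\|F[\zeta]\|_{L^1}\le C\|Y''\|_{L^1}$.

In the next lemma, the round trips $\theta_i$ write $k$ coordinates before time $\frac12$, and the round trips $\rho_i$ read them afterwards. The geometric spacing in the proof is that of Newman's rational approximation of $|x|$ \cite{Newman}.

\begin{lemma}\label{L:memory}
There are an even integer $1/\sigma\ge16$, orthonormal functions $e_1,\dots,e_k$ in $L^2(-\infty,\frac12)$, and round trips $\theta_i,\rho_i$, $1\le i\le k$, with the following properties. Each $\theta_i$ is supported in $[0,\frac12]$, each $L*\rho_i$ belongs to $C^2_c(\frac12+2\sigma,1)$, and in $L^2(-\infty,\frac12)$
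\[
\|\theta_i-e_i\|\le K^{-5},\qquad \big\|F[\rho_i]1_{[0,1/2]}+e_i\big\|\le K^{-5}.
\]
The number $1/\sigma$, the Lipschitz constants of $\theta_i$ and $\rho_i$, and the $C^2$ norms of $L*\rho_i$ are polynomial.
\end{lemma}

\begin{proof}
For $0<\delta\le\frac18$ and $1\le l\le k$, put $d_l=\delta e^{-l/\sqrt k}$ and
\[
\varphi_l(s)=d_l^{\nu+3/2}\big(\tfrac12-s+d_l\big)^{-2-\nu},\qquad s<\tfrac12 .
\]
We first bound the Gram matrix $\Sigma$ of these functions from below. The isometry $\varphi\mapsto e^{x/2}\varphi(\frac12-e^x)$ onto $L^2(\R)$ maps $\varphi_l$ to $\psi(x-\log d_l)$, where $\psi(x)=e^{x/2}(1+e^x)^{-2-\nu}$. The beta integral and Stirling's formula give
\[
|\hat\psi(\omega)|=\frac{|\Gamma(\frac12-\mathrm i\omega)\,\Gamma(\nu+\frac32+\mathrm i\omega)|}{\Gamma(2+\nu)}\ge C^{-1}e^{-\pi|\omega|}.
\]
By Plancherel's theorem, for $\lambda\in\R^k$,
\[
\Big\|\sum_l\lambda_l\varphi_l\Big\|^2\ge\frac1{2\pi}\int_{-\pi\sqrt k}^{\pi\sqrt k}|\hat\psi(\omega)|^2\Big|\sum_l\lambda_le^{\mathrm il\omega/\sqrt k}\Big|^2\dd\omega\ge C^{-1}e^{-2\pi^2\sqrt k}|\lambda|^2 .
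\]
The functions $e_i=\sum_l(\Sigma^{-1/2})_{il}\varphi_l$ are orthonormal. Their coefficients do not depend on $\delta$, and they are polynomial because $K\ge e^{\sqrt k}$. By linearity it suffices to approximate each $\varphi_l$, in both of the required ways, with error $O(\sqrt\delta)$. We can then take for $\delta$ a sufficiently negative power of $K$. Note that $\|\varphi_l\|\le1$, and that the norm of $\varphi_l$ on $(-\infty,\frac14)$ is $O(\delta)$.

\emph{Writing.} Multiply $\varphi_l$ by the trapezoid that equals $1$ on $[\frac14,\frac12-\delta d_l]$ and vanishes outside $(0,\frac12)$. Since $\varphi_l\le d_l^{-1/2}$, the error is $O(\sqrt\delta)$. The product has $L^1$ norm $O(\sqrt\delta)$. It therefore becomes a round trip when we subtract $O(\sqrt\delta)$ times a fixed tent on $[0,\frac12]$.

\emph{Reading.} For $Y\in C^2_c(\frac12,1)$, the function $\rho=G*Y'$ is a round trip with $L*\rho=Y$ and $|\rho'|\le C\|Y''\|_\infty$. For $s\le\frac12$, formula \eqref{eq:F} gives
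\[
F[\rho](s)=\int(\phi L-\gamma L'')(r-s)\,Y(r)\dd r,
\]
where $\gamma L''(t)=C_1t^{-2-\nu}$ with $C_1>0$. Take for $Y$ a rescaled copy of a fixed nonnegative bump, with mass $d_l^{\nu+3/2}/C_1$ and support in $[\frac12+d_l,\frac12+(1+\delta)d_l]$. On $[0,\frac12]$ we get $F[\rho]=-(1+O(\delta))\varphi_l+O(d_l^{3/2})$, as required.

Finally, choose an even integer $1/\sigma$ between $3/d_k$ and $4/d_k$. All the stated bounds are polynomial because $1/d_k$ is.
\end{proof}

\subsection{The potential problem}

Put $t_1=\frac12+\sigma$ and $t_2=\frac12+2\sigma\le\frac58$. The scenarios are the pairs $(j,\pm)$ with $1\le j\le\ell$. The index $j$ is revealed at time $\frac12$, and the sign at time $t_2$.

For $a\in[\frac12,\frac58]$ let
\[
\zeta^a_t=(t-a)^+-(4-4a)^{2-\nu}\big(t-\tfrac34\big)^+ .
\]
The convolution of $L$ with $(t-a)^+$ is a constant times $((t-a)^+)^{2-\nu}$. Hence $\zeta^a$ is a round trip to which \eqref{eq:F} applies. Its slope is $1$ on $[a,\frac34]$ and at most $-\frac12$ on $[\frac34,1]$.

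With a large integer $\Lambda\ge K^2$, define a random round trip by
\[
\zeta=0\ \text{ if }j=1,\qquad
\zeta=\zeta^{t_1}+\Lambda\sum_{i=1}^ka_{j,i}\,\rho_i\pm\Lambda^2\zeta^{t_2}\ \text{ if }j\ge2 .
\]
It is adapted. For $j\ge2$ it equals $(t-t_1)^+$ on $[0,t_2]$. We take $\Lambda$ so large that the last term determines the sign of the slope after $t_2$. Then $\zeta$ is nonnegative on $[0,t_2]$ and monotone on each of $[t_2,\frac34]$ and $[\frac34,1]$. Consequently
\begin{equation}\label{eq:interval}
\{t:\zeta_t<-\eps\}\ \text{ is an interval for every }\eps>0 .
\end{equation}

Put $\beta_t=2\Lambda b_j\sigma^{-2}1_{[t_1,t_2)}(t)$, so that $\int\beta\zeta\dd t=\Lambda b_j$. With a large integer $M$, chosen after $\Lambda$, set
\[
\varrho=M,\qquad
f(t,x)=\begin{cases}\frac\Lambda2x^2,&t<\frac12,\\[2pt] M\big||x|-|\zeta_t|\big|+\beta_tx,&t\ge\frac12 .\end{cases}
\]
For $M\ge2\max|\beta|$ this is a potential problem of polynomial size, on the grid of mesh $\sigma$. The number $\Cost_0=\frac12\E B(D\zeta,D\zeta)$ is polynomial and does not depend on $M$.

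After time $\frac12$, the potential prescribes only the absolute value of the distortion. The next lemma shows that the terminal penalty then leaves a single sign free, and that this sign must be chosen before $t_2$.

\begin{lemma}\label{L:rigid}
Let $\eps'<\sigma$ be a fixed negative power of $K$. There is a polynomial $M$ with the following property. If $\Cost(v)\le\Cost(D\zeta)$ and $z=\bG v$, then there are signs $y_1,\dots,y_\ell\in\{-1,1\}$ such that
\[
|z_t-y_j\zeta_t|\le\eps',\qquad t\in[\tfrac12,1],
\]
in both scenarios $(j,+)$ and $(j,-)$.
\end{lemma}

\begin{proof}
We have $\Cost(D\zeta)\le\Cost_0+\Lambda K$. For $t\ge\frac12$ we also have $f(t,x)\ge\frac M2\big||x|-|\zeta_t|\big|-\max|\beta|$. Hence, in every scenario,
\[
\|v\|^2+M(\one v)_1^2+M\int_{1/2}^1\big||z_t|-|\zeta_t|\big|\dd t\le K^{O(1)},
\]
where the right side does not depend on $M$.

If a function $g$ on $[\frac12,1]$ is bounded by $A$ and $H$-H\"older with constant $A$, then
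\begin{equation}\label{eq:interp}
\|g\|_\infty^{1+1/H}\le CA^{1/H}\|g\|_{L^1}.
\end{equation}
By \eqref{eq:holder}, this applies to $|z|-|\zeta|$ and to $z\pm\zeta$, with $A$ polynomial and independent of $M$. Let $\eps$ be any prescribed negative power of $K$. For a large polynomial $M$ we obtain, in every scenario,
\[
|(\one v)_1|\le\eps,\qquad \big||z|-|\zeta|\big|\le\eps\ \text{ on }[\tfrac12,1].
\]

Recall that $(\one v)_1=\int_0^1L(1-t)z_t\dd t$. When $j=1$ we have $|z|\le\eps$ on $[\frac12,1]$, so the integral over $[0,\frac12]$ is $O(\eps)$. This part is the same in all scenarios. Therefore
\begin{equation}\label{eq:balance}
\int_{1/2}^1L(1-t)z_t\dd t=O(\eps)\quad\text{in every scenario.}
\end{equation}

Fix a scenario with $j\ge2$. The continuous function $z$ has no zero on the interval \eqref{eq:interval}, so there is a sign $y$ with $yz<0$ there. On that interval $yz=-|z|\le\zeta+\eps$. Elsewhere in $[\frac12,1]$ we have $yz\le|\zeta|+\eps\le\zeta+3\eps$. Thus $\zeta+3\eps-yz$ is nonnegative on $[\frac12,1]$. Its integral against $L(1-t)$ is $O(\eps)$, by \eqref{eq:balance} and because $\zeta$ is a round trip. It follows that $\|z-y\zeta\|_{L^1(1/2,1)}=O(\eps)$.

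For small $\eps$, inequality \eqref{eq:interp} now gives $|z-y\zeta|\le\eps'$ on $[\frac12,1]$. Since $\zeta_{t_2}=\sigma>\eps'$, we have $y=\sign z_{t_2}$, and this depends only on $j$. For $j=1$ either sign will do.
\end{proof}

\begin{lemma}\label{L:gap}
For suitable polynomial $\Lambda$ and $M$,
\[
\Cost_0-\Lambda\big(\sup\Psi+9K^{-2}\big)\le\inf\Cost\le\Cost_0-\Lambda\Big(\max_{|m|\le K}\Psi(m)-9K^{-2}\Big).
\]
\end{lemma}

\begin{proof}
Let $v$ be a strategy, let $z=\bG v$, and let $y_1,\dots,y_\ell$ be any signs. The function $z^0=z1_{[0,1/2]}$ is deterministic. Put $m_i=\int z^0e_i\dd t$, so that $|m|\le\|z^0\|$. Write $v=y_jD\zeta+w$ and expand $B(v,v)$ using \eqref{eq:F}. This gives
\begin{equation}\label{eq:expand}
\Cost(v)=\Cost_0+\Lambda\Big(\frac12\|z^0\|^2-\frac1\ell\sum_jy_j(a_j\cdot m-b_j)\Big)+\mathbf I+\mathbf{II}+\mathbf{III},
\end{equation}
where
\begin{align*}
\mathbf I&=\E\Big[\tfrac12B(w,w)+M\int_{1/2}^1\big||z|-|\zeta|\big|\dd t\Big]\ge0,\\
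\mathbf{II}&=\E\int_{1/2}^1\big(y_jF[\zeta]+\beta\big)(z-y_j\zeta)\dd t,\\
\mathbf{III}&=\E\Big[y_j\int_0^{1/2}\Big(F[\zeta]+\Lambda\sum_ia_{j,i}e_i\Big)z^0\dd t\Big].
\end{align*}
In $\mathbf{III}$ the large terms $\pm\Lambda^2F[\zeta^{t_2}]$ cancel, because $y_j$ is the same in the scenarios $(j,+)$ and $(j,-)$. We have $|F[\zeta^{t_1}]|\le C\sigma^{-\nu}$ on $[0,\frac12]$, and $\sum_i|a_{j,i}|\le K^2$. For large $\Lambda$, Lemma \ref{L:memory} therefore gives
\[
|\mathbf{III}|\le\big(C\sigma^{-\nu}+\Lambda K^{-3}\big)\|z^0\|\le2\Lambda K^{-3}\|z^0\| .
\]

\emph{Upper bound.} Let $|m^*|\le K$. Choose $y_j$ with $y_j(a_j\cdot m^*-b_j)\ge0$, and take
\[
z^0=\sum_im_i^*\theta_i,\qquad v=D(z^0+y_j\zeta).
\]
This strategy is adapted. Since $\|z^0-\sum_im^*_ie_i\|\le K^{-3}$, we have $|m-m^*|\le K^{-3}$ and $\|z^0\|\le|m^*|+K^{-3}$. The bracket in \eqref{eq:expand} is thus at most $-\Psi(m^*)+3K^{-2}$, and $|\mathbf{III}|\le3\Lambda K^{-2}$.

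Moreover $\mathbf{II}=0$ and $\mathbf I=\frac12B(Dz^0,Dz^0)$. As $z^0$ is a round trip, $\mathbf I$ has a polynomial bound that does not depend on $m^*$, $\Lambda$ or $M$. We now fix $\Lambda$ so large that also $\mathbf I\le\Lambda K^{-2}$. The upper bound follows.

\emph{Lower bound.} It suffices to consider $v$ with $\Cost(v)\le\Cost(D\zeta)$. The $L^1$ norms of $F[\zeta]$ and $\beta$ are polynomial and do not depend on $M$. We can thus fix $\eps'$, and then $M$, so that the signs of Lemma \ref{L:rigid} give $|\mathbf{II}|\le1\le\Lambda K^{-2}$. By \eqref{eq:expand},
\[
\frac{\Cost(v)-\Cost_0}\Lambda\ge\frac12\|z^0\|^2-\frac1\ell\sum_j|a_j\cdot m-b_j|-2K^{-3}\|z^0\|-K^{-2}.
\]
If $\|z^0\|\le4K$, the right side is at least $-\Psi(m)-9K^{-2}$. If $\|z^0\|>4K$, it is positive, because $|a_j\cdot m-b_j|\le K\|z^0\|+K$. Since $\sup\Psi\ge\Psi(0)\ge0$, the lower bound holds in both cases.
\end{proof}

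\subsection{Putting the pieces together}

Put $\Cost_*=\Cost_0-\Lambda\big(\Psi_0-\frac1{2K}\big)$. Since $\Lambda\ge K^2$ and $K\ge100$, we have $\Lambda\big(\frac1{2K}-\frac9{K^2}\big)\ge41$. By Lemmas \ref{L:graph} and \ref{L:gap},
\[
\inf\Cost\le\Cost_*-41\ \text{ if the graph is 3-colourable},\qquad \inf\Cost\ge\Cost_*+41\ \text{ otherwise}.
\]
Apply Proposition \ref{P:potential}. The resulting instance has size $K^{O(1)}=\exp(O(n^{1/3}))$ and is computed within the same time bound. Its value is at least $V_0-R^2\Cost_*+40R^2$ in the first case, and at most $V_0-R^2\Cost_*-40R^2$ in the second. Any integer $V_*$ within $2$ of $V_0-R^2\Cost_*$ has the required property. \qed

\section{Proofs of Theorems \ref{T:main} and \ref{T:factors}}\label{S:upper}

For any kernel $G\in L^2(0,1)$, formula \eqref{eq:J2} gives
\[
\J(u)-\J(0)\le\E\Big[CN\|u\|+C\|G\|^c\|u\|^{1+c}-\frac\gamma2\|u\|^2\Big].
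\]
There are at most $N$ scenarios. Hence, if $\|G\|\le N^{O(1)}$, then $V-\J(0)\le N^{O(1)}$ and
\begin{equation}\label{eq:apriori}
\J(u)\ge\J(0)-1\quad\Longrightarrow\quad\|u\|\le N^{O(1)}\ \text{ in every scenario.}
\end{equation}

\subsection{Approximation by a sum of exponentials}

The quadrature in the next lemma is that of Beylkin and Monz\'on \cite{BM}.

\begin{lemma}\label{L:soe}
Given an instance of size $N$, one can compute in time $N^{O(1)}$ a $p$-factor instance of size $N^{O(1)}$, with $p=O(\log^2N)$, that differs from it only in the kernel. The two functionals differ by at most $1/(4N)$ at every strategy that is $1$-optimal for either of them.
\end{lemma}

\begin{proof}
Replacing $G$ by $\tilde G$ changes $\J(u)$ by at most $C\|G-\tilde G\|^c\,\E\|u\|^{1+c}$. By \eqref{eq:apriori}, it suffices to make $\|G-\tilde G\|$ smaller than a prescribed negative power of $N$.

For $0<s\le1$, Poisson summation gives
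\[
G_s(t):=\frac{\xi s}{\Gamma(1-\nu)}\sum_{j\in\mathbb Z}e^{(1-\nu)js}\exp(-te^{js})
=G(t)\sum_{l\in\mathbb Z}\frac{\Gamma(1-\nu+2\pi\mathrm il/s)}{\Gamma(1-\nu)}\,t^{-2\pi\mathrm il/s}.
\]
By Stirling's formula, $|G_s-G|\le Ce^{-1/s}G$. The $j$-th term of $G_s$ has $L^2(0,1)$ norm at most $Cs\min(e^{(1-\nu)js},e^{-Hjs})$. Take $1/s=C\log N$ and keep the terms with $|j|s\le C\log N$, for a large $C$. This leaves $O(\log^2N)$ terms. Their weights and rates lie between $N^{-O(1)}$ and $N^{O(1)}$, and can be rounded to rationals of the required size.
\end{proof}

\subsection{The upper bounds}

Consider a $p$-factor instance of size $N$. Its kernel is bounded and Lipschitz with constants $N^{O(1)}$. Let $u$ be $1$-optimal, and replace it by its averages over the cells of a refined grid of mesh $\Delta$. The result is adapted, because the filtration is constant on each cell.

Averaging preserves $\int\alpha u\dd t$ and does not increase $\|u\|$. By \eqref{eq:apriori}, the inventory and the distortion change by at most $N^{O(1)}\sqrt\Delta$, and they vary by at most this much within a cell. So $\J$ decreases by at most $N^{O(1)}\Delta^{c/2}$. The averages are bounded by $\|u\|/\sqrt\Delta$, and we round them to a fine lattice. At a loss of $1/(4N)$, we may thus restrict to step strategies on a grid with $N^{O(1)}$ cells, with values in a fixed set of $N^{O(1)}$ rates.

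For such strategies, take as state the inventory and the factors $\int_0^te^{-x_i(t-s)}u_s\dd s$, $1\le i\le p$. All coordinates are bounded by $N^{O(1)}$. Given the rate, each coordinate evolves over one cell by a $1$-Lipschitz affine map. The reward earned in the cell is a H\"older function of the state, with constant $N^{O(1)}$, and so is the terminal penalty.

Round the state after each step to a lattice of mesh $N^{-C}$, and evaluate the rewards to accuracy $N^{-C}$. For large $C$ this changes the total reward of every such strategy by at most $1/(4N)$. The rounded problem is a finite Markov decision problem, whose states consist of a date, an atom of the filtration and a lattice point. There are $N^{O(p)}$ states, and backward induction solves the problem in time $N^{O(p)}$. This proves Theorem \ref{T:factors}(i).

Theorem \ref{T:main}(i) follows by applying this algorithm to the instance of Lemma \ref{L:soe}, whose size we may take to be at least $2N$.

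\subsection{The lower bounds}

Given a graph with $n$ vertices, build the instance of Theorem \ref{T:reduction}, for which $\log N=O(n^{1/3})$. Any number within $3$ of its value decides whether the graph is 3-colourable. A $1$-optimal strategy provides such a number. Indeed, by \eqref{eq:apriori} and the H\"older continuity of the distortion, its reward can be evaluated to within $1$ in time polynomial in $N$ and in the length of its description.

An algorithm as in Theorem \ref{T:main}(ii) would therefore decide 3-colourability in time $\exp(C\eps_0n+o(n))$. For small $\eps_0$ this contradicts ETH.

For Theorem \ref{T:factors}(ii), pass to the $p$-factor instance of Lemma \ref{L:soe}, which changes the value by less than $1$. Here $p=O(n^{2/3})$, and the size $N'$ satisfies $\log N'=O(n^{1/3})$. Hence $(N')^{C_0+\eps_0p}\le\exp(C\eps_0n+o(n))$, and we conclude in the same way. \qed

\section{Proof of Proposition \ref{P:damped}}\label{S:damped}

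The power-law kernel is positive semi-definite, so $\gamma\le\mathbf M\le CN$ as operators on $\mathcal L^2$. By \eqref{eq:apriori}, the set $\{\J\ge\J(0)\}$ lies in a ball of $\mathcal L^2$ of radius $N^{O(1)}$. Enlarge this radius by $1$. The functions $h$ and $h'$ are Lipschitz, and $|\bG u|\le C(N\,\E\|u\|^2)^{1/2}$ at all times and in all scenarios. Hence, on the enlarged ball, $\nabla\J$ is bounded by $A$ and $A$-Lipschitz for some $A\le N^{O(1)}$.

Choose $\vartheta=N^{-C}\le\gamma/A$, and suppose that $\J(u^{[n]})\ge\J(0)$. The next step has length at most $1$, so it stays in the enlarged ball. With $g=\nabla\J(u^{[n]})$ and the inner product of $\mathcal L^2$,
\[
\J(u^{[n+1]})-\J(u^{[n]})\ge\vartheta\langle g,\mathbf M^{-1}g\rangle-\frac{A\vartheta^2}2\langle\mathbf M^{-1}g,\mathbf M^{-1}g\rangle
\ge\frac\vartheta2\langle g,\mathbf M^{-1}g\rangle\ge\frac{\vartheta}{2CN}E(u^{[n]}).
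\]
By induction this holds for all $n$. Summing over $n$ and using $V-\J(0)\le N^{O(1)}$ completes the proof. \qed

\end{document}
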